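# Trading Equivalence Queries for Membership Queries in Learning Deterministic Büchi and Co-Büchi Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic Büchi automata (DBAs) are attractive conjectures in Angluin-style learning, because an oracle who holds a DBA can answer equivalence queries cheaply. We ask what such a query is worth in membership queries.

For a fixed alphabet of $k\ge2$ letters, large $d$, and a budget of $Q\ge d^{20}$ membership queries, we show that learning DBAs with $d$ states takes
$$\Theta\Big(1+\frac{kd\log\log Q}{\log Q}\Big)$$
equivalence queries. For polynomial budgets in this range, this is $\Theta(d\log\log d/\log d)$, which is sublinear but exceeds the $\Theta(d/\log d)$ known for DFAs. We also show that replacing one equivalence query by a complete test suite can take $d^{(k-1-o(1))d}$ tests, even if the conjecture is a minimal DBA with $d$ states and the black box has no extra states. This matches the number of automata to leading order in the exponent, whereas DFAs need only $O(kd^2)$ tests.

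The results carry over to deterministic co-Büchi automata. They concern the number of queries: our learner has no polynomial bound on running time, query length or conjecture size.

## 1 Introduction

In the framework of [Angluin, 1987], a learner identifies an unknown language by questioning an oracle. A membership query asks whether a word is in the language. An equivalence query asks whether a conjectured automaton is correct, and yields a counterexample if it is not. When the language describes a black-box system, only membership queries can be put to the system itself, and equivalence queries have to be simulated by them.

For deterministic finite automata (DFAs), the cost of doing so is well understood. The W-method [Vasilevskii, 1973; Chow, 1978] checks a minimal DFA with $d$ states and $k$ letters against a black box with at most $d+e$ states using $O(d^2k^{e+1})$ tests. For fixed $k$, a learner with polynomially many membership queries needs, and can manage with, $\Theta(d/\log d)$ equivalence queries [Balcázar et al., 1994; Bshouty et al., 1996].

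Li, Schewe and Tang [2024] made the cost of equivalence queries the guiding concern in learning $\omega$-languages. Their learner conjectures deterministic Büchi automata (DBAs), so an oracle who holds a DBA can check a conjecture in NL, just as she can for DFAs. They also avoid queries about the structure of her automaton, since a black box could not answer them.

What, then, is a DBA equivalence query worth when the oracle cannot look inside her automaton? Here the analogy with DFAs breaks down. Checking a minimal DBA with $d$ states against a black box of the same size can require $d^{(k-1-o(1))d}$ membership queries (Theorem 2). In the worst case, little can be gained over spending one test on every incorrect automaton.

Our main result determines the trade-off between the two kinds of query up to absolute constants. For large $d$ and any budget of $Q\ge d^{20}$ membership queries, the optimal number of equivalence queries is $\Theta(1+kd\log\log Q/\log Q)$ (Theorem 1). The lower bound holds for randomised learners with arbitrary $\omega$-regular conjectures. The upper bound is attained by a deterministic learner that conjectures DBAs, but it may use very long words, exponentially large conjectures and exhaustive search.

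**Related work.** Learners based on families of DFAs have bounds in the size of such families, which can be exponential in $d$ [Angluin and Fisman, 2016; Li et al., 2024]. Chase and Freitag [2020] also count queries in terms of such families. In terms of $d$, the generalised halving algorithm of [Bshouty et al., 1996] gives $O(1+kd\log d/\log Q)$ equivalence queries, which is linear in $d$ for polynomial $Q$. The combination locks used for DFAs give the lower bound $\Omega(d/\log Q)$. We improve both bounds so that they meet. The W-method has been extended to other models, recently to effectful automata [Kocsis et al., 2026], but we know of no tight bound for DBAs.

Several of our tools come from earlier work. The skeletons of Sect. 5 are the safe components of history-deterministic co-Büchi automata, and Lemma 5 is a form of the minimisation in [Abu Radi and Kupferman, 2022]. Our synchronising loops play the role of the pointed pairs of [Löding and Walukiewicz, 2025]. The characteristic samples of that paper steer one particular passive learner, whereas our tests must refute every competing language within a size bound. We derandomise tests by sampling, as in [Yannakakis and Lee, 1995], and combine them with majority votes, as in [Hegedüs, 1995; Hellerstein et al., 1996].

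## 2 Preliminaries

We use the alphabet $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. Logarithms are to base 2.

**Transition systems.** A transition system (TS) $T$ is a finite set of $|T|$ states with a partial deterministic transition function. We write $p\cdot x$ for the state reached from $p$ on $x\in\Sigma^*$. If it is defined, then $p$ *reads* $x$. The *future* $\mathrm{Fut}(p)$ is the set of finite words that $p$ reads, and $p$ reads an $\omega$-word if it reads all its prefixes. A word $x$ is a *loop* at $p$ if $p\cdot x=p$. If $M$ is a complete TS with an initial state, then $M(u)$ is the state reached from it on $u$.

**Automata.** A DBA $\mathcal A$ is a complete TS with an initial state and a set of accepting transitions. We call the other transitions *quiet*. The language $L(\mathcal A)$ consists of the $\omega$-words whose run takes accepting transitions infinitely often. DBA languages are closed under finite union and intersection. A DBA is *minimal* if no equivalent DBA has fewer states.

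Read as a deterministic co-Büchi automaton, the same structure accepts the complement. All our results therefore transfer to co-Büchi automata by flipping the answers.

**Ultimately periodic words.** A UP-word has the form $uv^\omega$ with $v\ne\epsilon$. The $\omega$-regular languages are closed under Boolean operations, and every non-empty one contains a UP-word [Büchi, 1962].

**Learners and tests.** Membership queries and counterexamples are UP-words. The oracle may return any counterexample, and the learner finishes when an equivalence query is answered "yes".

**Definition 1.** $E_k(d,Q)$ is the least $E$ such that some deterministic learner with DBA conjectures learns every DBA with at most $d$ states using at most $Q$ membership queries and $E$ equivalence queries.

**Definition 2.** A set $T$ of UP-words is a *$d$-complete test suite* for $L$ if every DBA with at most $d$ states that agrees with $L$ on $T$ recognises $L$.

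## 3 Outline of Our Approach

Any two states of a minimal DFA can be told apart by a suffix, so its transitions can be tested one at a time. A minimal DBA may have many states with the same language. In Sect. 4 we use this to redirect almost $(k-1)d$ transitions so that the change shows only on words that follow all of them in the right order. Placing many small copies of this construction side by side gives the lower bound for learning.

The upper bound has three components. Since the number of DBA states does not support a W-method, we replace it by a *weight* of the language, which is at most $3d$ (Sect. 5). For a parameter $f$, we then construct tests that separate a language from all others whose weight exceeds its own by less than $f$ (Sect. 6). Finally, the learner submits only conjectures that have passed their tests (Sect. 7). Each counterexample then raises the weight of the next conjecture by at least $f$.

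The main difficulty lies in Sect. 6. The tester cannot see accepting transitions, and a suffix need not reveal which state the black box has reached. We will instead detect when two paths meet in the black box by splicing them into a cycle.

## 4 Hiding a Cycle in a DBA

In this section $k$ is fixed and $n$ is sufficiently large. Put
$$\ell=\lceil\log n\rceil,\quad s=\lceil\log^2n\rceil,\quad h=s+3,\quad t=(k-1)s+1,\quad m=\Big\lfloor\frac{n}{3\ell+h+3}\Big\rfloor-t-1 .$$

A *syllable* is a word $0^jb$ with $j\ge1$ and $b\in\Sigma\setminus\{0\}$. Choose distinct *names* $c_1,\dots,c_m\in\{01,001\}^\ell$. The *keys* $\kappa_1,\dots,\kappa_{t-1}$ are the syllables $0^jb$ with $3\le j<h$, and the last key is $\kappa_t=0^h1$. For a number $g\ge h+2$ fixed below, let
$$F=\{01,001\}^\ell\kappa_1\cdots\{01,001\}^\ell\kappa_t,\qquad \beta=c_10^{h+1}1\cdots c_m0^{h+1}1\,0^g1 .$$

**Rings.** A cyclic sequence of finite non-empty sets of syllables defines a TS, which we call a *ring*. Each set contributes a chain of states joined by $0$-transitions. Their *levels* run from $0$ to the largest number of zeros in a syllable of the set. For each syllable $0^jb$ in the set, a $b$-transition leads from level $j$ to level $0$ of the next chain.

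Let $R$ and $B$ be the rings obtained by reading $F$ and $\beta$ syllable by syllable. For $g=h+2$ they have at most $(t+m+1)(3\ell+h+3)\le n$ states together. We increase $g$ until they have exactly $n$.

For $j\le h$, let the *anchor* $\alpha_j$ be the state of level $j$ on the chain of $\kappa_t$ in $R$. For $h<j\le g$, let $\alpha_j$ be the state of level $j$ on the last chain of $B$. Then $\alpha_h$ is the only state of level $h$ in $R$, and $\alpha_g$ is the only state of level $g$ in either ring. Let $e_i$ be the state of $B$ at which the name $c_i$ begins.

**Definition 3.** The DBA $\mathcal A_n$ has the states of $R$ and $B$, with initial state $e_1$. The ring transitions are quiet. Every missing transition is added as an accepting one: a non-zero letter leads to $\alpha_0$, and the letter $0$ leads from level $j$ to $\alpha_{\min(j+1,g)}$.

Let $\pi=(\pi_1,\dots,\pi_t)$ be permutations of $\{1,\dots,m\}$ such that $\pi_t\circ\dots\circ\pi_1$ is the cycle $(1\,2\cdots m)$. The *mutant* $\mathcal A_\pi$ is obtained as follows. For every $i$ and every key $\kappa_r=0^jb$, redirect the $b$-transition of the state $e_i\cdot c_i0^j$ to $e_{\pi_r(i)}$. These transitions are accepting in $\mathcal A_n$ and remain so.

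The map $(i,r)\mapsto(\pi_r(i),r+1)$, with $r$ taken modulo $t$, is a single cycle on all $mt$ pairs. Let $w_\pi$ be the UP-word obtained by following this cycle forever from $(1,1)$ and writing $c_i\kappa_r$ at each pair $(i,r)$.

**The languages.** We analyse $\mathcal A_n$ and its mutants together. In each of them, the level after reading $u$ is the number of trailing zeros of $u$, capped at $g$. Only ring transitions are quiet, so every rejected word lies in $\Sigma^*\beta^\omega\cup\Sigma^*F^\omega$. Conversely, consider a word $w$ in this set.

(1) Let $w\in\Sigma^*\beta^\omega$. After the zeros of the last syllable of a copy of $\beta$, the run is in $\alpha_g$. It then follows $B$ forever, so $w$ is rejected.

(2) Let $w\in\Sigma^*F^\omega$. From some point on, all levels are at most $h$, so every transition to an anchor enters $R$. If the run is in $R$ after this point, it stays there. It is then in $\alpha_h$ after the next factor $0^h$ and follows $R$ forever, so $w$ is rejected.

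Otherwise the run eventually uses only ring transitions of $B$ and redirected transitions. Ring transitions alone would take it to level $h+1$, so this case cannot occur in $\mathcal A_n$. In $\mathcal A_\pi$, the run reaches some $e_i$. Its only way to continue is to read $c_i$ and then a key $\kappa_r$, arriving at $e_{\pi_r(i)}$. Since the keys occur in cyclic order in $F^\omega$, the word $w$ has the suffix $w_\pi$.

The word $w_\pi$ itself lies in $F^\omega$ and is accepted by $\mathcal A_\pi$. Moreover, every suffix of $w_\pi$ determines $\pi$: after splitting it into names and keys, we find $c_{\pi_r(i)}$ as the name following $c_i\kappa_r$.

The permutations $\pi_1,\dots,\pi_{t-1}$ can be chosen freely, so there are $\mu(n)=(m!)^{(k-1)s}$ mutants. We have $sm=n(1-O(1/\log n))$ and $\log m=\log n-O(\log\log n)$. This proves the following.

**Lemma 1.** *The symmetric differences of $L(\mathcal A_\pi)$ and $L(\mathcal A_n)$ are pairwise disjoint for distinct $\pi$, and $w_\pi\in L(\mathcal A_\pi)\setminus L(\mathcal A_n)$. For fixed $k$, the number of mutants satisfies*
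$$\log\mu(n)\ge(k-1)\,n\log n-O(n\log\log n).$$

**Minimality.** For a ring state $q$, let $x_q$ be the loop at $q$ that goes round its ring once and leaves every chain at the top. Let $\mathcal D$ be any DBA for $L(\mathcal A_n)$. It rejects $x_q^\omega$, so it has a reachable state $p_q$ with a quiet loop $x_q^N$. We can use the same $N\ge2$ for all $q$.

Suppose that $p_q=p_{q'}$. Then $\mathcal D$ rejects a word ending in $(x_q^Nx_{q'}^N)^\omega$, so this periodic word labels a path in a ring.

The word $x_q^N$ contains $10^h1$ or $10^g1$, and each of these can be read at only one place in the two rings. Hence every ring path labelled $x_q^N$ ends in $q$, and likewise for $q'$. It follows that $x_{q'}^N$ leads from $q$ to $q'$, and $x_q^N$ leads from $q'$ to $q$, within one ring.

The number of non-zero letters in $x_q^N$ is a multiple of the number of chains in that ring, so $q$ and $q'$ lie on the same chain. The word $x_q$ starts with the zeros that lead from $q$ to the top of this chain. As $q'$ reads $x_q$ in the ring, its level is at most that of $q$. By symmetry, $q=q'$. Thus $\mathcal D$ has at least $n$ states.

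**Lemma 2.** *$\mathcal A_n$ is a minimal DBA with $n$ states.*

**Many copies.** Let $\tau=\lfloor(d-1)/(n+1)\rfloor$, and choose mutants $\pi^0,\dots,\pi^{\tau-1}$ independently and uniformly. For $0\le j\le\tau$, define
$$L_j=\bigcup_{i<j}0^i1\,L(\mathcal A_{\pi^i})\ \cup\bigcup_{j\le i<\tau}0^i1\,L(\mathcal A_n).$$
The target is $L_\tau$. It has a DBA with $\tau(n+1)+1\le d$ states, consisting of a selecting chain, the copies and a rejecting sink.

Run the learner against a simulated oracle who keeps a counter $j$, initially $0$. She answers membership queries according to $L_j$. If a conjecture differs from $L_j$, she returns the first UP-word, in a fixed order, on which they differ. If it equals $L_j$, she returns $0^j1w_{\pi^j}$ and increments $j$. Answers of this last kind are always truthful for $L_\tau$. We stop after $\tau$ equivalence queries, or when the learner tries to exceed $Q$ membership queries.

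Every other answer concerns a word that is chosen independently of the remaining mutants $\pi^j,\dots,\pi^{\tau-1}$. By Lemma 1, $L_j$ and $L_\tau$ disagree on this word with probability at most $1/\mu(n)$. So all answers are truthful with probability at least $1-(Q+\tau)/\mu(n)$. A real oracle can imitate the simulated one for as long as the answers are truthful. Averaging over the targets gives the next lemma.

**Lemma 3.** *Let $\mu(n)\ge2(Q+d)$. Consider a learner, possibly randomised and with arbitrary $\omega$-regular conjectures, that asks at most $Q$ membership queries. There are a DBA with at most $d$ states and an oracle for it such that, with probability at least $1/2$, none of the first $\lfloor(d-1)/(n+1)\rfloor$ equivalence queries succeeds.*

## 5 From DBAs to Skeletons

We now turn to the upper bound, and fix an integer $f\ge1$ for Sects. 5–7.

**Definition 4.** A *skeleton* is a triple $\mathcal P=(M,G,\varphi)$, where

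- $M$ is a complete TS with an initial state from which all states are reachable;
- $G$ is a possibly empty disjoint union of strongly connected TSs, its *components*, each of which has a transition;
- $\varphi$ gives each state of $G$ a *label* in $M$, such that $\varphi(q\cdot a)=\varphi(q)\cdot a$ whenever $q\cdot a$ is defined.

The skeleton *rejects* $w$ if $w=uw'$ and some state of $G$ with label $M(u)$ reads $w'$. The language $L(\mathcal P)$ consists of all other $\omega$-words.

A rejection that is witnessed at one position is also witnessed at all later ones. In particular, the residual $\{w:uw\in L(\mathcal P)\}$ depends only on $M(u)$.

**Definition 5.** Let $\psi(x)=2x-\min(x,f)$. The *weight* of $\mathcal P$ is
$$\mathrm{wt}(\mathcal P)=|M|+\sum_{C}\psi(|C|),$$
where $C$ ranges over the components of $G$. The weight $\mathrm{wt}(L)$ of a DBA language is the least weight of a skeleton for it.

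The function $\psi$ is strictly increasing and superadditive, and $x\le\psi(x)\le2x$. It is chosen so that joining two components with at least $f$ states each raises the weight by $f$, even though no state is added.

**Translations.** A DBA with $d$ states yields a skeleton of weight at most $3d$. We take its reachable part as $M$, form $G$ from the transitions that lie on reachable quiet cycles, and let $\varphi$ be the inclusion.

Conversely, a skeleton yields a DBA with states $(p,X)$, where $p\in M$ and $X\subseteq\varphi^{-1}(p)$. It starts in $p=M(\epsilon)$ with $X=\varphi^{-1}(p)$. On a letter $a$, it moves quietly to $(p\cdot a,X\cdot a)$ if $X\cdot a\neq\emptyset$. Otherwise it takes an accepting transition to $(p\cdot a,\varphi^{-1}(p\cdot a))$. The resets eventually stop exactly when some state of $G$ witnesses a rejection. This is the reset construction used in [Bohn and Löding, 2022; Li et al., 2024], applied to subsets of $G$.

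Finally, a skeleton of weight at most $n$ has at most $n$ states in total. There are at most $n^2$ choices for the two sizes, $(n+1)^{kn}$ for the transitions and $n^n$ for the labels. We summarise.

**Lemma 4.** *The language of a DBA with $d$ states has weight at most $3d$. Every skeleton of weight at most $n$ has an equivalent DBA with at most $2^n$ states. Up to isomorphism, there are at most $(n+1)^{3kn}$ such skeletons.*

**Skeletons of least weight.** Each of the following operations lowers the weight and preserves the language.

(1) If distinct states of $M$ have the same residual, take the quotient of $M$ by equality of residuals and adjust the labels. No new word is rejected: if $q$ reads $w'$, then $w'$ is outside the residual of $\varphi(q)$, and hence outside that of every equivalent state.

(2) Suppose that $q$ and $q'$ lie in different components, have the same label and satisfy $\mathrm{Fut}(q)\subseteq\mathrm{Fut}(q')$. Delete the component of $q$. Each of its states has the form $q\cdot x$, and $q'\cdot x$ can replace it as a witness.

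(3) If distinct states of one component have the same label and future, take the quotient of the component by this relation. The relation is compatible with the transitions, and the quotient retains all labels and futures.

Distinct residuals are $\omega$-regular and thus differ on a UP-word. We therefore obtain the following.

**Lemma 5.** *Let $(M,G,\varphi)$ be a skeleton of least weight for $L$.*

*(a) For distinct $p,p'\in M$, there is a UP-word $w_{p,p'}=w_{p',p}$ that lies in exactly one of their residuals.*

*(b) If distinct $q,q'\in G$ have the same label and $\mathrm{Fut}(q)\subseteq\mathrm{Fut}(q')$, then they lie in the same component and the inclusion is strict.*

## 6 The Test Suite Component

Fix a DBA language $L$, a skeleton $\mathcal P=(M,G,\varphi)$ of least weight for it, and a bound $n\ge1$. We allow $\mathrm{wt}(L)>n$.

A *candidate* is a skeleton $\mathcal P'=(M',G',\varphi')$ with
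$$\mathrm{wt}(\mathcal P')\le n\qquad\text{and}\qquad\mathrm{wt}(\mathcal P')<\mathrm{wt}(L)+f .$$
We consider candidates up to isomorphism, so there are finitely many. A UP-word *catches* $\mathcal P'$ if $L$ and $L(\mathcal P')$ disagree on it. Our aim is to catch all candidates with $L(\mathcal P')\ne L$ by $O(n^7(2f)^{4kf})$ words.

**Sampling.** Suppose that a distribution on UP-words catches each member of some set of candidates with probability at least $1/(2n^3)$. By Lemma 4, the probability that $r$ independent samples miss one of them is at most $(n+1)^{3kn}e^{-r/(2n^3)}$. Hence some $O(kn^5)$ words catch them all. To *sample* a distribution means to add such words to the test suite.

**Synchronising loops.** In each component $C$ of $G$, choose a state $q_C$ whose future is inclusion-maximal among the states of $C$ with the same label. Choose a word $u_C$ with $M(u_C)=\varphi(q_C)$.

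Words act as partial maps on the disjoint union of $G$ and of the systems $M'$ and $G'$ of all candidates. The non-empty loops at $q_C$ induce a finite semigroup $S$ of such maps. We use the standard fact that the minimal ideal of a finite semigroup $S$ contains an idempotent $z$, and that $zSz$ is then a group with identity $z$ [Clifford and Preston, 1961].

Let $z_C$ be a non-empty loop at $q_C$ that induces $z$. Let $\Gamma_C$ contain, for each element of $zSz$, one word $z_Cxz_C$ that induces it, where $x$ is a loop at $q_C$. The words of $\Gamma_C$ act as a group of permutations on the states fixed by $z_C$. We need two further properties.

**(A)** *Every state fixed by $z_C$ reads all words in $\mathrm{Fut}(q_C)$.*

Indeed, for each loop $x$ at $q_C$, a positive power of $z_Cxz_C$ acts as $z_C$, so the state reads $x$. Every word in $\mathrm{Fut}(q_C)$ is a prefix of such a loop.

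**(B)** *If $v$ begins with $z_C$, is a loop at $\varphi(q_C)$ in $M$, and is not read by $q_C$, then $u_Cz_Cv^\omega\in L$.*

Otherwise some $q\in G$ with label $\varphi(q_C)$ reads $v$. The state $q\cdot z_C$ has the same label and is fixed by $z_C$, so its future contains $\mathrm{Fut}(q_C)$ by (A). Lemma 5(b) and the choice of $q_C$ give $q\cdot z_C=q_C=q_C\cdot z_C$. Then $q_C$ reads $v$, a contradiction.

**Shadows.** The *base test* of $C$ is the word $u_Cz_C^\omega$, which is not in $L$. If a candidate is not caught by it, then a state of $G'$ with label $M'(u_Cz_C^j)$ reads $z_C^\omega$, for some $j$. Applying $z_C$ to this state and using idempotence, we obtain a state $p_C\in G'$ with
$$p_C\cdot z_C=p_C\qquad\text{and}\qquad\varphi'(p_C)=M'(u_Cz_C).$$
We fix one such state for each of these candidates. Its orbit $O_C=p_C\cdot\Gamma_C$ has at most $n$ elements.

**(C)** *For $o\in O_C$, a loop $x$ at $q_C$ and uniformly random $\gamma\in\Gamma_C$, the state $o\cdot x\gamma$ is uniformly distributed on $O_C$.*

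This holds because $o\cdot x\gamma=o\cdot(z_Cxz_C)\gamma$ and the group is transitive on the orbit.

**Definition 6.** A *route* is a pair $(C,y)$ with $y\in\mathrm{Fut}(q_C)$. Its *end* is $q_C\cdot y$. Its *shadow*, in a candidate that passes the base test of $C$, is $O_C\cdot y$. Two routes *collide* in a candidate if their ends differ but their shadows intersect.

By (A), every state of $O_C$ reads $y$, so shadows are non-empty.

**Detecting collisions.** Let $(C,y)$ and $(D,y')$ be routes with ends $q\ne q'$. Suppose that they collide in a candidate, say $o\cdot y=o'\cdot y'=p$ with $o\in O_C$ and $o'\in O_D$. Draw $\gamma,\gamma'\in\Gamma_C$ and $\delta\in\Gamma_D$ independently and uniformly. There are two cases.

(1) Let $\varphi(q)\ne\varphi(q')$, and put $w=w_{\varphi(q),\varphi(q')}$. Exactly one of the words
$$u_Cz_C\gamma\,y\,w\qquad\text{and}\qquad u_Dz_D\delta\,y'w$$
lies in $L$. With probability at least $n^{-2}$, we have $p_C\cdot\gamma=o$ and $p_D\cdot\delta=o'$. Both prefixes before $w$ then lead $M'$ to $\varphi'(p)$, so the candidate treats the two words alike. Choosing one of them by a fair coin catches it with probability at least $1/(2n^2)$.

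(2) Let $\varphi(q)=\varphi(q')$. By Lemma 5(b), the futures of $q$ and $q'$ differ. By symmetry, assume that some word $x$ is read by $q'$ but not by $q$. Extend $x$ so that $q'\cdot x=q_D$, choose $b$ with $q\cdot b=q_C$, and put
$$v=\gamma\,y\,x\,\delta\,y'\,b\,\gamma' .$$
Since $q$ and $q'$ have the same label, $v$ is a loop at $\varphi(q_C)$ in $M$. It is not read by $q_C$, so $u_Cz_Cv^\omega\in L$ by (B).

The words $y'x$ and $yb$ are loops at $q_D$ and $q_C$, respectively. By (C), with probability at least $n^{-3}$ the candidate has the path
$$p_C\xrightarrow{\gamma}o\xrightarrow{y}p\xrightarrow{x\delta}o'\xrightarrow{y'}p\xrightarrow{b\gamma'}p_C .$$
It then rejects $u_Cz_Cv^\omega$ and is caught.

Neither distribution depends on the candidate, so we can sample it.

**Lemma 6.** *For any two routes, there are $O(kn^5)$ words, including their base tests, such that the routes do not collide in any candidate that passes these tests.*

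**Large skeletons.** Fix words $u_p$ with $M(u_p)=p$ for $p\in M$, taking $\epsilon$ for the initial state. For each component $C$ and each $q\in C$, fix a word $a_q$ with $q_C\cdot a_q=q$.

If $|M|>n$, select $n+1$ states of $M$ and test $u_pw_{p,p'}$ for all distinct selected states $p,p'$. Every candidate sends two of the words $u_p$ to the same state and is caught.

If $|G|>n$, select $n+1$ states of $G$ and apply Lemma 6 to all pairs of their routes $(C,a_q)$. No candidate has room for $n+1$ disjoint shadows, so all are caught.

In both cases $O(kn^7)$ tests suffice. From now on, assume $|M|,|G|\le n$.

**Locating $\mathcal P$ in a candidate.** Let $U=\{u_px:p\in M,\ |x|\le f\}$. Call a route *short* if it has the form $(C,a_qx)$ with $q\in C$ and $|x|\le f$. We add to the suite

- the words $yw_{p,p'}$ for $y\in U$ and distinct $p,p'\in M$;
- all base tests, and the tests of Lemma 6 for all pairs of short routes.

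Consider a candidate that passes them. For $y,y'\in U$, the equality $M'(y)=M'(y')$ implies $M(y)=M(y')$. In particular, $|M'|\ge|M|$.

The *blocks* $S_C=\bigcup_{q\in C}O_C\cdot a_q$ are pairwise disjoint and satisfy $|S_C|\ge|C|$, because short routes do not collide. Each block lies in one component of $G'$, since its states are reachable from $p_C$. For a component $K$ of $G'$, the quantity
$$\Delta(K)=\psi(|K|)-\sum_{S_C\subseteq K}\psi(|S_C|)$$
is non-negative by monotonicity and superadditivity. Moreover,
$$(|M'|-|M|)+\sum_K\Delta(K)\le\mathrm{wt}(\mathcal P')-\mathrm{wt}(\mathcal P)<f .$$
So every summand is less than $f$. This has two consequences.

**(D)** *Every state of $M'$ is reached by a word in $U$. There is a surjection $\eta:M'\to M$ with $\eta(M'(y))=M(y)$ for all $y\in\Sigma^*$. If $p$ lies in the shadow of a route with end $q$, then $\eta(\varphi'(p))=\varphi(q)$.*

The first two claims follow by the argument of the W-method. The sets $X_i=\{M'(u_px):p\in M,\ |x|\le i\}$ increase, and $|X_0|=|M|>|M'|-f$. Hence $X_i=X_{i+1}$ for some $i<f$. This set contains the initial state and is closed under transitions, so it is all of $M'$. The rule $\eta(M'(y))=M(y)$ is well defined on $U$, and it commutes with transitions because $i<f$. For the last claim, write $p=p_C\cdot\gamma y$, where $(C,y)$ is the route. Both sides then equal $M(u_Cz_C\gamma y)$.

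**(E)** *Every component $K$ of $G'$ has fewer than $2f$ states or contains a block $S_C$ with $|K\setminus S_C|<f$.*

Let $e$ states of $K$ lie outside the blocks. Expanding $\Delta(K)<f$ gives
$$2e+\sum_{S_C\subseteq K}\min(|S_C|,f)<f+\min(|K|,f)\le2f .$$
If all blocks in $K$ have fewer than $f$ states, then $|K|<2f$. Otherwise one block contributes $f$ to the sum, and fewer than $f$ states lie outside it.

We now catch the remaining incorrect candidates, according to the direction of their error.

**Case (1): the candidate rejects a word of $L$.** It then rejects a UP-word of $L$. The witnessing path in $G'$ is eventually periodic. So we can write the word as $yv^\omega$, where $v$ is a loop at a state $p\in G'$ with label $M'(y)$. By (D), we may take $y\in U$. Let $K$ be the component of $p$. We distinguish the alternatives in (E).

(1a) Let $|K|<2f$. For every $y'\in U$ and every TS $Y$ with fewer than $2f$ states and a distinguished state, add one word $y'(v')^\omega\in L$ such that $v'$ is a non-empty loop at that state, if such a word exists. Up to isomorphism and isolated states, there are at most $(2f)^{2kf}$ choices of $Y$. The test for $y$ and $K$, with $p$ distinguished, catches the candidate.

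(1b) Let $S_C\subseteq K$ and $|K\setminus S_C|<f$. Let $Z_i$ be the union of the shadows of the routes $(C,a_qx)$ with $|x|\le i$. We have $S_C=Z_0\subseteq Z_1\subseteq\dots\subseteq K$, so $Z_i=Z_{i+1}$ for some $i<f$.

For $r\in Z_i$, let $\theta(r)\in C$ be the end of a short route whose shadow contains $r$. This is well defined because short routes do not collide. If $\theta(r)$ reads a letter $a$, then $r\cdot a$ is defined by (A), lies in $Z_{i+1}=Z_i$, and satisfies $\theta(r\cdot a)=\theta(r)\cdot a$.

Suppose that, for all $r\in Z_i$, every letter read by $r$ is also read by $\theta(r)$. Then $Z_i$ is closed under transitions, so $Z_i=K$ and $\theta(p)$ reads $v^\omega$. By (D), the label of $\theta(p)$ is $M(y)$. This contradicts $yv^\omega\in L$.

Hence some state $r=o\cdot a_qx$, with $o\in O_C$ and $|x|<f$, reads a letter $a$ for which $xa\notin\mathrm{Fut}(q)$. A shortest path from $r\cdot a$ into $S_C$ has length less than $f$. We thus obtain a word $\xi\notin\mathrm{Fut}(q)$ with $|\xi|<2f$ and
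$$o\cdot a_q\xi=o'\cdot a_{q'}\qquad\text{for some }o'\in O_C,\ q'\in C .$$

Fix a word $b$ with $q'\cdot b=q_C$. Draw $\gamma,\gamma'\in\Gamma_C$ independently and uniformly, and put $\hat v=\gamma\,a_q\,\xi\,b\,\gamma'$. By (C), $\hat v$ is a loop at $p_C$ with probability at least $n^{-2}$. In that event the candidate rejects $u_Cz_C\hat v^\omega$. By (D), $\hat v$ is then also a loop at $\varphi(q_C)$, so this word lies in $L$ by (B).

The distribution depends only on $(q,\xi,q')$. We sample it for each of the at most $n^2k^{2f}$ such triples.

**Case (2): the candidate accepts a word outside $L$.** It then accepts a UP-word outside $L$. By the pigeonhole principle, we can write it as $yv^\omega$, where $v$ is a loop both at a state $q\in G$ with label $M(y)$ and at $r=M'(y)$. By (D), we may take $y\in U$.

Let $C$ be the component of $q$, and pick $p\in O_C\cdot a_q$. By (A), $p$ reads $v^\omega$, and by (D), $\eta(\varphi'(p))=\varphi(q)=\eta(r)$. For every prefix $x$ of $v^\omega$, the states $r\cdot x$ and $\varphi'(p\cdot x)$ therefore have the same image under $\eta$. They are distinct, since otherwise $p\cdot x$ would witness the rejection of $yv^\omega$.

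So the loop $v$ at $r$ stays within the fibres of $\eta$ that have at least two elements. These contain at most $2(|M'|-|M|)<2f$ states in total. Let $Y$ consist of the states and transitions that the loop uses, with $r$ distinguished. We fix one such choice for each candidate and call $(y,q,Y)$ its *type*, taking $Y$ up to isomorphism.

One test now suffices for each type. Let $v_1,\dots,v_j$ be the loops chosen for all candidates of type $(y,q,Y)$, and add the word
$$y\,(v_1^n\,v_2^n\cdots v_j^n)^\omega .$$
It is not in $L$, since $q$ reads its periodic part. Every $v_i$ is a loop at the distinguished state of $Y$. Hence, in each of these candidates, $M'$ is in the state $M'(y)$ at the start of every displayed factor $v_i^n$.

If the $i$-th candidate rejected the test, some state of its $G'$ with label $M'(y)$ would read $v_i^n$. As $|G'|\le n$, this state would read $v_i^\omega$, and the candidate would reject $yv_i^\omega$. This contradicts the choice of $v_i$, so the test catches every candidate of the type. This pumping step goes back to [Landweber, 1969] and also drives the counterexample analysis of [Li et al., 2024].

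**Counting the tests.** There are at most $nk^{f+1}$ words in $U$ and at most $nk^{f+1}$ short routes. Locating $\mathcal P$ and Case (1b) thus use $O(n^7k^{2f+3})$ tests. Cases (1a) and (2) use $O(n^2k^{f+1}(2f)^{2kf})$ tests. Since $k^5\le2^{4k}$ and $k\le2^k$, we arrive at the following.

**Lemma 7.** *For every DBA language $L$ and all $n,f\ge1$, there is a set $T(L,n)$ of $O(n^7(2f)^{4kf})$ UP-words with the following property. Every DBA language $L'\ne L$ that agrees with $L$ on $T(L,n)$ satisfies $\mathrm{wt}(L')>n$ or $\mathrm{wt}(L')\ge\mathrm{wt}(L)+f$. The implied constant is absolute.*

## 7 The Majority Learner

Algorithm 1 combines the test suites with a majority vote. It does not need to know the size of the target.

```
Algorithm 1: The majority learner with parameter f

N := 1
loop
    V := the DBA languages of weight at most N
         that agree with all answers received so far
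    if V is empty then
        N := 2N
    else
        H := the words that lie in more than half of the languages in V
        ask membership queries for all words in T(H, N+f)
        if all these answers agree with H and wt(H) <= N then
            ask an equivalence query with a DBA for H
            if the answer is "yes" then stop
            else record the counterexample
```

The language $H$ is a finite union of finite intersections of DBA languages, so it is a DBA language and Lemma 7 applies to it. It agrees with all earlier answers, because every member of $V$ does. Weights and test suites can be found by exhaustive search, so every step is effective.

Let the target $L$ have a DBA with $d$ states. The bound $N$ doubles only while $N<\mathrm{wt}(L)\le3d$, so $N<6d$ throughout.

**Membership queries.** Every round with $V\neq\emptyset$ that does not stop removes at least half of $V$. This is clear if a test or a counterexample contradicts the majority. The only other possibility is that all tests agree with $H$ and $\mathrm{wt}(H)>N$. In that case Lemma 7 shows that every member of $V$ is removed.

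By Lemma 4, there are $O(kN\log(N+1))$ rounds for each value of $N$, and hence $O(kd^2)$ rounds altogether. Each asks $O((d+f)^7(2f)^{4kf})$ membership queries.

**Equivalence queries.** Suppose that $H$ is submitted and refuted. Since $\mathrm{wt}(H)\le N$, Lemma 7 shows that every other DBA language that agrees with $H$ on $T(H,N+f)$ has weight at least $\mathrm{wt}(H)+f$.

This applies to the target. It also applies to every later conjecture, which agrees with $H$ on these tests and differs from $H$ on the counterexample. If $r$ conjectures are refuted, it follows that $rf\le\mathrm{wt}(L)\le3d$. All submitted languages have weight at most $3d$, so Lemma 4 bounds the size of their DBAs.

**Lemma 8.** *Algorithm 1 learns every DBA with $d$ states using at most $1+3d/f$ equivalence queries and $O((d+f)^9(2f)^{5kf})$ membership queries, whichever counterexamples it receives. Its conjectures can be taken to have at most $8^d$ states.*

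## 8 Concluding Remarks

Lemmas 1, 3 and 8 together give our main result.

**Theorem 1.** *For every $k\ge2$, all $d$ that are sufficiently large in terms of $k$, and all $Q\ge d^{20}$,*
$$\max\Big(1,\ \frac1{17}\cdot\frac{kd\log\log Q}{\log Q}\Big)\ \le\ E_k(d,Q)\ \le\ 4+60\cdot\frac{kd\log\log Q}{\log Q}.$$
*Here query length, conjecture size and running time are unrestricted. The lower bound also holds, with probability at least $1/2$ on some target, for randomised learners with arbitrary $\omega$-regular conjectures.*

It remains to choose the parameters. Put $X=\log Q/(k\log\log Q)$, which tends to infinity with $d$.

For the lower bound, take $n=\lceil16X\rceil$. For large $d$, we have $\log n\ge\frac12\log\log Q$, and Lemma 1 gives
$$\log\mu(n)\ge\tfrac k4\,n\log n\ge2\log Q .$$
Thus $\mu(n)\ge Q^2\ge2(Q+d)$. By Lemma 3, the learner needs at least
$$\Big\lfloor\frac{d-1}{n+1}\Big\rfloor+1\ \ge\ \frac d{n+1}\ \ge\ \frac d{17X}$$
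equivalence queries.

For the upper bound, take $f=\min(d,\lfloor X/10\rfloor)$. Then $2f\le\log Q$, so $(2f)^{5kf}\le\sqrt Q$. For large $d$, the remaining factor $O(d^9)$ in Lemma 8 is at most $d^{10}\le\sqrt Q$. Algorithm 1 therefore stays within the budget, and it asks at most $1+3d/f\le4+60d/X$ equivalence queries. This completes the proof.

**Corollary 1.** *For fixed $k\ge2$ and $c\ge20$, we have $E_k(d,d^c)=\Theta(d\log\log d/\log d)$.*

We can also determine the cost of replacing a single equivalence query by tests.

**Theorem 2.** *Fix $k\ge2$. For all sufficiently large $d$, there is a minimal DBA with $d$ states for whose language every $d$-complete test suite has size at least*
$$2^{(k-1)d\log d-O(d\log\log d)} .$$
*Conversely, every DBA language has a $d$-complete test suite of size at most $2^{(k-1)d\log d+O(d)}$.*

For the lower bound, take $\mathcal A_d$, which is minimal by Lemma 2. By Lemma 1, each test exposes at most one of its $\mu(d)$ mutants. Adaptive testing does not help, because the queries asked when all answers agree with $\mathcal A_d$ must themselves form a complete suite.

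For the upper bound, use one test for each incorrect language. A DBA with $j$ states, all reachable, has $(j-1)!$ distinct numberings in which the initial state comes first. Hence the number of languages to exclude is at most
$$\sum_{j\le d}\frac{(2j)^{kj}}{(j-1)!}=2^{(k-1)d\log d+O(d)} .$$

The two theorems qualify the sense in which DBA equivalence queries are cheap. An oracle who can inspect her automaton answers them in NL. An oracle who can only run membership tests may need superexponentially many, even when her automaton differs from the conjecture only in where the accepting transitions lead.

Our learner establishes a query bound and is not a practical alternative to that of [Li et al., 2024]. The loops $z_C$ and the tests of Case (2) serve exponentially many candidates at once, and we have not proved a polynomial bound on their length. The lower bounds continue to hold when queries must be short. Whether the upper bound of Corollary 1 can be attained with membership queries of polynomial length remains open.

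## References

[Abu Radi and Kupferman, 2022] B. Abu Radi and O. Kupferman. Minimization and canonization of GFG transition-based automata. *Logical Methods in Computer Science*, 18(3), 2022.

[Angluin, 1987] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2), 1987.

[Angluin and Fisman, 2016] D. Angluin and D. Fisman. Learning regular omega languages. *Theoretical Computer Science*, 650, 2016.

[Balcázar et al., 1994] J. L. Balcázar, J. Díaz, R. Gavaldà and O. Watanabe. The query complexity of learning DFA. *New Generation Computing*, 12, 1994.

[Bohn and Löding, 2022] L. Bohn and C. Löding. Passive learning of deterministic Büchi automata by combinations of DFAs. In *ICALP*, 2022.

[Bshouty et al., 1996] N. H. Bshouty, S. A. Goldman, T. R. Hancock and S. Matar. Asking questions to minimize errors. *Journal of Computer and System Sciences*, 52(2), 1996.

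[Büchi, 1962] J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, 1962.

[Chase and Freitag, 2020] H. Chase and J. Freitag. Bounds in query learning. In *COLT*, 2020.

[Chow, 1978] T. S. Chow. Testing software design modeled by finite-state machines. *IEEE Transactions on Software Engineering*, 4(3), 1978.

[Clifford and Preston, 1961] A. H. Clifford and G. B. Preston. *The Algebraic Theory of Semigroups*, Vol. I. AMS, 1961.

[Hegedüs, 1995] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

[Hellerstein et al., 1996] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5), 1996.

[Kocsis et al., 2026] B. Kocsis, R. Koenders, J. Moerman and J. Rot. Complete test suites for effectful automata. arXiv:2611.26535, 2026.

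[Landweber, 1969] L. H. Landweber. Decision problems for ω-automata. *Mathematical Systems Theory*, 3, 1969.

[Li et al., 2024] Y. Li, S. Schewe and Q. Tang. Angluin-style learning of deterministic Büchi and co-Büchi automata. In *IJCAI*, 2024.

[Löding and Walukiewicz, 2025] C. Löding and I. Walukiewicz. Minimal history-deterministic co-Büchi automata: congruences and passive learning. In *LICS*, 2025.

[Vasilevskii, 1973] M. P. Vasilevskii. Failure diagnosis of automata. *Cybernetics*, 9, 1973.

[Yannakakis and Lee, 1995] M. Yannakakis and D. Lee. Testing finite state machines: fault detection. *Journal of Computer and System Sciences*, 50(2), 1995.
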